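# Smallest and Cheapest Explanations for Tournament Losers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A destructive minimal support explains the defeat of a candidate by a minimal set of pairwise comparisons that forces it. Contet, Grandi and Mengin conjectured that, in a complete tournament, a smallest such support can be found in polynomial time for the Borda and Copeland rules. We prove this conjecture, with a closed formula for the size and an algorithm using $O(m^2)$ arithmetic operations for $m$ candidates. We also correct their results on maximin and the weighted uncovered set, so that the problem is polynomial for all six solutions they consider.

We then allow partial tournaments and put prices on comparisons. Finding a cheapest support is polynomial for the top cycle, the uncovered set and maximin, and NP-hard for Borda, Copeland and the weighted uncovered set. For Borda and Copeland on complete tournaments, it remains polynomial when prices are positive and differ by at most a fixed factor $\rho$. The exponent is linear in $\rho$, which is optimal under the Exponential Time Hypothesis.

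## 1 Introduction

How many results must a losing candidate be shown before the defeat is beyond dispute? The full table of results is always enough, but most of it is usually irrelevant. Contet, Grandi and Mengin proposed to show only a minimal sub-tournament that forces the outcome, first for winners [6] and then for losers [7]. For losers, these sub-tournaments are called *destructive minimal supports* (dMSs), and those with the fewest comparisons are called SdMSs.

Six tournament solutions are studied in [7]. For Borda and Copeland, that paper determines the size of an SdMS when the loser scores below average, and in one further case for Copeland. Otherwise it gives bounds, reduces the problem to an integer program over all coalitions of rivals, and conjectures that a polynomial algorithm exists.

Our main result proves the conjecture and replaces the bounds by an exact formula. The reason is that only three kinds of coalition are ever needed: one rival, all rivals, and all rivals but one. The last kind cannot be omitted. We also give four-candidate counterexamples to Theorems 4, 7 and 8 of [7], which concern maximin and the weighted uncovered set, and we prove replacements.

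The conclusion of [7] suggests measuring explanations by something other than their size. We give each comparison a price, for instance the cost of auditing it, and we allow the tournament to be unfinished. We classify all six solutions in this setting. For Borda and Copeland on complete tournaments, the conjecture extends to every fixed ratio between prices. Unless P = NP, it extends neither to arbitrary prices nor to partial tournaments.

This work rests on the study of possible winners [1,13], and in particular on Schwartz's elimination criterion [15]. The margin of victory [2,8] counts the comparisons that must be changed to alter an outcome, whereas a support counts those that must be kept to preserve it. Protection against bribery [5] asks a similar question about voters. Prices on the entries of a certificate appear in the work of Charikar et al. [3]. The closest hardness result we know is that of Gaspers et al. [10], who reduce Clique to finding a small set that violates Hall's condition.

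**Paper structure.** Sections 2 and 3 give the definitions. Section 4 collects the characterizations of necessary losers and corrects the one for the weighted uncovered set. Section 5 treats smallest supports, and Section 6 treats cheapest supports. Table 1 summarizes the results. Proofs omitted from the text are in the appendix.

| Solution | Smallest support in a complete tournament | Cheapest support in a partial or complete tournament |
|---|---|---|
| Borda, Copeland | closed formula, $O(m^2)$ operations (Theorem 2, Corollary 1) | NP-hard (Theorem 6); polynomial if complete with a fixed price ratio (Theorem 5) |
| Maximin | corrected closed formula (Theorem 3) | polynomial (Theorem 7) |
| Weighted uncovered set | polynomial (Theorem 4) | NP-hard (Theorem 8) |
| Top cycle, uncovered set | polynomial [7] | polynomial (Theorem 7) |

*Table 1. Summary for $m$ candidates.*

## 2 Preliminaries

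Let $n\ge1$ be the number of voters and $\mathcal C$ a set of $m$ candidates. A *partial $n$-weighted tournament* $G=(\mathcal C,\mu)$ has nonnegative integer weights with $\mu(c,c)=0$ and $\mu(c,z)+\mu(z,c)\le n$. We read $\mu(c,z)$ as the number of comparisons that $c$ wins against $z$. The tournament is *complete* if equality holds for all $c\ne z$, and *unweighted* if $n=1$. Comparisons not yet decided are *open*.

We write $\mu_X$ for the weights of a partial tournament $X$, and $X\subseteq G$ if $\mu_X\le\mu$ pointwise. A *completion* of $X$ is a complete tournament containing $X$. All numbers in an input are written in binary.

The six solutions are defined on complete tournaments.

- *Borda* (BO) selects the maximizers of $\sigma_{\rm BO}(c)=\sum_z\mu(c,z)$. *Copeland* (CO) is the case $n=1$.
- *Maximin* (MM) selects the maximizers of $\sigma_{\rm MM}(c)=\min_{z\ne c}\mu(c,z)$.
- The *top cycle* (TC), for $n=1$, selects the candidates that reach all others by directed paths.
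- A candidate $c$ *weakly covers* another candidate $l$ if $\mu(c,l)\ge\mu(l,c)$ and $\mu(c,z)\ge\mu(l,z)$ for all $z\notin\{c,l\}$. It *strictly covers* $l$ if, in addition, one of these inequalities is strict. The *weighted uncovered set* (wUC) selects the candidates that nobody strictly covers. The *uncovered set* (UC) is the case $n=1$.

Throughout, $l$ is the candidate whose defeat is to be explained, $R=\mathcal C\setminus\{l\}$ is the set of *rivals*, and $N=n(m-1)$.

## 3 Smallest and Cheapest Destructive Supports

**Definition 1 ([7]).** Fix a solution. Candidate $l$ is a *necessary loser* of $X$ if no completion of $X$ selects $l$. A *support* in $G$ is a partial tournament $X\subseteq G$ of which $l$ is a necessary loser. Its *size* is $|X|=\sum_{c,z}\mu_X(c,z)$. A *dMS* is an inclusion-minimal support, and an *SdMS* is a dMS of minimum size.

A support of minimum size is automatically inclusion-minimal, so it is an SdMS.

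**Definition 2.** Given nonnegative integer prices $p(c,z)$ on ordered pairs of distinct candidates, the *price* of $X$ is $p(X)=\sum_{c\ne z}p(c,z)\mu_X(c,z)$. A *cheapest support* is a support of minimum price.

In every computational problem below, $l$ is a necessary loser of the input $G$, so a support exists. With positive prices, cheapest supports are dMSs. With unit prices, they are the SdMSs.

## 4 Characterizing Necessary Losers

### 4.1 Top Cycle, Borda and Maximin

For $K\subseteq R$, put
$$L_X=\sum_{c\in R}\mu_X(c,l),\qquad W_X(K)=\sum_{c\in K}\ \sum_{z\in\mathcal C\setminus K}\mu_X(c,z).$$

**Proposition 1 (Schwartz [15] for ii; [7, Theorems 1–3]).** *Let $X$ be a partial tournament. Then $l$ is a necessary loser of $X$:*

*i. for TC, if and only if some nonempty $K\subseteq R$ has $\mu_X(c,z)=1$ for all $c\in K$ and $z\notin K$;*

*ii. for BO, if and only if some $K\subseteq R$ of size $k\ge1$ satisfies*
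$$W_X(K)+n\binom k2\ \ge\ k(N-L_X)+1;\tag{1}$$

*iii. for MM, if and only if there are an integer $0\le t<n/2$, a rival $b$ with $\mu_X(b,l)\ge n-t$, and a tree $(K,E)$ with $\varnothing\ne K\subseteq R$, such that $\mu_X(c,z)\ge t+1$ whenever $c\in K$, $z\in\mathcal C\setminus\{c\}$ and $\{c,z\}\notin E$.*

We call a set $K$ satisfying (1) a *witness* for $X$. For $K=R$ we have $W_X(R)=L_X$, and (1) simplifies to
$$R\text{ is a witness for }X\iff L_X>N/2.\tag{2}$$

Part iii is stated in [7] with $t=n-\max_c\mu_X(c,l)$. For that value, any $c\in K$ gives $t+1\le\mu_X(c,l)\le n-t$, so $t<n/2$. A larger $t$ only strengthens the conditions on the tree. The two forms are therefore equivalent.

### 4.2 Weighted Uncovered Set

A *covering tree* of $X$ is a tree $(K,E)$ with $\varnothing\ne K\subseteq R$ such that every $c\in K$ satisfies
$$\mu_X(c,l)\ge n/2\quad\text{and}\quad\mu_X(c,z)+\mu_X(z,l)\ge n\ \text{ for all }z\in R\setminus\{c\}\text{ with }\{c,z\}\notin E.$$
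It is *strict* if one of these inequalities is strict. Theorem 4 of [7] asserts that $l$ is a necessary loser exactly when a strict covering tree exists. This is correct for odd $n$. For even $n$, ties may require several trees. Write $X-K$ for $X$ with the candidates of $K$ deleted.

**Theorem 1.** *Candidate $l$ is a necessary wUC-loser of a partial $n$-weighted tournament $X$ if and only if there are trees $T_1,\dots,T_j$, with vertex sets $K_1,\dots,K_j$, such that each $T_i$ is a covering tree of $X-(K_1\cup\dots\cup K_{i-1})$ and $T_j$ is strict.*

*Example 1.* Let $n=2$ and $R=\{a,b,c\}$. Let the only nonzero weights be $\mu_X(a,l)=\mu_X(b,l)=1$ and $\mu_X(c,l)=2$. The only covering tree is the edge $\{a,b\}$, which is not strict.

Nevertheless, $l$ loses in every completion. If one of $a,b$ beats the other 2–0, it strictly covers $l$. If they tie and one of them wins a comparison against $c$, that one strictly covers $l$. In the remaining case, $c$ does. This support has size 4, while the formula of [7, Theorem 8] is at least 5 when $n=2$ and $m=4$.

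## 5 Smallest Destructive Minimal Supports

In this section $G=(\mathcal C,\mu)$ is complete, and all scores are taken in $G$.

**Borda.** The average score is $N/2$. A loser below the average is eliminated by its own defeats. Otherwise we can exhibit a rival that did better than $l$. We can also exhibit a rival that did so badly that the remaining rivals must, on average, have done better than $l$. One of these two arguments is always optimal.

**Theorem 2.** *Let $G$ be a complete $n$-weighted tournament and $l\notin{\rm BO}(G)$. Put $s=\sigma_{\rm BO}(l)$, $d=s-N/2$, and*
$$A^+=\{c\in R:\sigma_{\rm BO}(c)>s\},\qquad A^-=\{z\in R:\sigma_{\rm BO}(z)<N/2-(m-1)d\}.$$
*Let $X$ be an SdMS.*

*i. If $d<0$, then $|X|=\lfloor N/2\rfloor+1$.*

*ii. If $d\ge0$, then, with $\min\varnothing=\infty$,*
$$|X|=n(m-2)+1+\min\Big\{\min_{c\in A^+}\mu(l,c),\ \ (m-2)d+\min_{z\in A^-}\mu(z,l)\Big\}.$$

*An SdMS can be computed with $O(m^2)$ arithmetic operations.*

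Part i is from [7, Theorem 6], whose proof also observes that all defeats of $l$ may be kept in case ii. The new step is the restriction on the size of the witness.

*Proof.* i. Since $l$ loses $N-s>N/2$ comparisons, we can keep $\lfloor N/2\rfloor+1$ of them. They form a support by (2). Conversely, if $X$ has a witness $K$ of size $k$, then
$$(k+1)|X|\ge W_X(K)+kL_X>kN-n\binom k2=\frac{(k+1)N}2+\frac{n(k-1)(m-1-k)}2.$$
As $1\le k\le m-1$, this gives $|X|>N/2$.

ii. Put $L=N-s$ and $a(K)=\sum_{c\in K}\mu(c,l)$. Call a nonempty $K\subseteq R$ *strong* if its average score exceeds $s$. This is exactly (1) for $X=G$. Adding comparisons preserves (1), so every witness for a support in $G$ is strong. Since $L\le N/2$, (2) shows that $R$ is not strong. Thus strong sets have size $k\le m-2$.

*The cost of a fixed witness.* We claim that, for a strong $K$, the least size of an $X\subseteq G$ with witness $K$ is
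$$g(K)=L+ks-n\binom k2+1-a(K).$$
Let $Y_X$ be the number of comparisons in $X$ won by $K$ against $R\setminus K$. Then $W_X(K)\le Y_X+a(K)$, so (1) gives
$$|X|\ge L_X+Y_X\ge L_X+k(N-L_X)-n\binom k2+1-a(K)\ge g(K).$$
The last step uses $L_X\le L$ and $k\ge1$.

For the converse, let $y=g(K)-L$. From $a(K)\le nk$ and $s\ge n(m-1)/2\ge n(k+1)/2$ we get
$$y\ge k\Big(s-\frac{n(k+1)}2\Big)+1\ge1.$$
Also $y\le Y_G$, because $K$ is strong. Keep all $L$ defeats of $l$ and any $y$ wins of $K$ against $R\setminus K$. The result has size $g(K)$ and satisfies (1) with equality. This proves the claim.

*Only two sizes matter.* Let $K$ be strong with $2\le k\le m-3$. It contains some $c\in A^+$. The set $\{c\}$ is strong, and
$$g(K)-g(\{c\})=(k-1)s-n\binom k2-a(K\setminus\{c\})\ge(k-1)\Big(s-\frac{n(k+2)}2\Big)\ge0.$$
So it suffices to minimize $g$ over strong sets of size $1$ or $m-2$.

*Evaluation.* The set $\{c\}$ is strong exactly when $c\in A^+$, and
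$$g(\{c\})=N+1-\mu(c,l)=n(m-2)+1+\mu(l,c).$$
The set $R\setminus\{z\}$ has total score $mN/2-s-\sigma_{\rm BO}(z)$. This exceeds $(m-2)s$ exactly when $z\in A^-$. Since $a(R\setminus\{z\})=L-\mu(z,l)$,
$$g(R\setminus\{z\})=(m-2)\Big(s-\frac{n(m-3)}2\Big)+1+\mu(z,l)=(m-2)(n+d)+1+\mu(z,l).$$
The formula follows. Computing the scores, choosing the best of these sets and filling in the support take $O(m^2)$ operations. ∎

The theorem shows a jump at the average score. The size is either $\lfloor N/2\rfloor+1$ or lies between $N-n+1$ and $N+1$.

**Copeland.** For $n=1$, the minimum in Theorem 2.ii is 0 or 1. Case ii requires $m\ge3$, so its second term can vanish only when $d=0$. This gives the following.

**Corollary 1.** *Let $G$ be a complete unweighted tournament, and let $l\notin{\rm CO}(G)$ have score $s$. The size of an SdMS is:*

*i. $\lceil m/2\rceil$ if $s<(m-1)/2$;*

*ii. $m-1$ if $s\ge(m-1)/2$ and $l$ loses to a candidate with a higher score;*

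*iii. $m-1$ if $s=(m-1)/2$ and $l$ beats a candidate with a lower score;*

*iv. $m$ in all other cases.*

*Example 2.* Suppose that $l$ beats $a,z$; $a$ beats $b,c,z$; $b$ beats $l,c$; $c$ beats $l,z$; and $z$ beats $b$. Only $a$ outscores $l$, and proving this takes five comparisons. Yet the four comparisons $(b,l),(c,l),(a,z),(c,z)$ form a support. They hold $l$ to two points, while $a,b,c$ collect at least seven points once their three mutual games are counted.

**Maximin.** The formula in [7, Theorem 7] assumes that one should always exhibit the worst defeat of $l$. A milder defeat can be better when it is inflicted by the rival whose score we certify.

**Theorem 3.** *Let $G$ be a complete $n$-weighted tournament with $m\ge3$, and let $l\notin{\rm MM}(G)$. Put*
$$\tau=\min\{\mu(l,c):c\in R,\ \sigma_{\rm MM}(c)>\mu(l,c)\},$$
*with $\min\varnothing=\infty$. An SdMS has size $n+1$ if $m=3$. If $m\ge4$, it has size*
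$$n+1+\min\{(m-2)(\sigma_{\rm MM}(l)+1),\ (m-3)(\tau+1)\}.$$
*It can be computed with $O(m^2)$ arithmetic operations.*

*Example 3.* Let $n=5$ and $R=\{a,b,c\}$. Candidate $a$ beats everybody 3–2, $b$ beats $l$ 4–1, $c$ beats $b$ 4–1, and $l$ beats $c$ 3–2. The maximin scores of $l,a,b,c$ are $1,3,1,2$. Theorem 7.iii of [7] gives size 10, but the nine wins of $a$ already form a support.

**Weighted Uncovered Set.** Despite Example 1, the problem stays tractable, because only polynomially many of the sequences in Theorem 1 need to be examined.

**Theorem 4.** *Given a complete $n$-weighted tournament $G$ and $l\notin{\rm wUC}(G)$, an SdMS can be computed in polynomial time.*

## 6 Cheapest Destructive Supports

**Borda and Copeland.** With prices, the three kinds of witness used in Theorem 2 no longer suffice. However, a witness of intermediate size needs many comparisons, so it is useless unless the prices are far apart.

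**Theorem 5.** *Let $G$ be a complete $n$-weighted tournament and $l\notin{\rm BO}(G)$. Suppose that all prices are positive and the largest is at most $\rho$ times the smallest. A cheapest support can be computed in time $m^{4\rho}$ times a fixed polynomial in the input length.*

The next result shows that neither completeness nor the bound on the ratio can be dropped, unless P = NP.

**Theorem 6.** *For Copeland, and hence for Borda, it is NP-hard to decide whether there is a support of price at most a given bound, in each of these settings:*

*i. the tournament is partial and all prices equal 1;*

*ii. the tournament is complete and all prices lie in $\{1,\rho\}$, where $\rho$ is part of the input.*

*In setting ii, the problem is W[1]-hard with parameter $\rho$. Under the Exponential Time Hypothesis, it has no algorithm running in time $f(\rho)\,m^{o(\rho)}$ for any computable $f$.*

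**Top Cycle, Uncovered Set and Maximin.** For the first two solutions there are few structures to compare. For maximin, the tree of Proposition 1.iii may now be large. We find the best one by a recurrence that allows branches to overlap, in the manner of Knuth's generalization of shortest paths [12]. Overlapping branches still give a valid support.

**Theorem 7.** *For TC, UC and MM, given a partial tournament of which $l$ is a necessary loser and arbitrary nonnegative integer prices, a cheapest support can be computed in polynomial time.*

**Weighted Uncovered Set.** Here a single defeat of $l$ can serve several branches of a covering tree. Choosing which defeats to keep encodes Vertex Cover.

**Theorem 8.** *For wUC with nonnegative integer prices, it is NP-hard to decide whether there is a support of price at most a given bound, even for complete 3-weighted tournaments.*

## 7 Conclusion

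In complete tournaments, smallest explanations of a defeat can be computed in polynomial time for all six solutions of [7]. For Borda and Copeland, an optimal explanation needs only defeats of the loser and results of at most one other candidate.

With arbitrary prices, three of the six solutions remain tractable and three become NP-hard. We have not studied approximation in the hard cases. Another natural question is how to explain why a candidate misses the top $q$ places.

## Appendix

## A Proofs for Section 4

We use the following consequence of Hall's theorem.

**Lemma 1 ([7, Lemma 1]).** *In a loopless directed graph on $\mathcal C$, exactly one of the following holds.*

- *Every rival can pick an outgoing arc so that no two picked arcs have the same pair of endpoints.*
- *There is a tree $(K,E)$ with $\varnothing\ne K\subseteq R$ such that every arc $(c,z)$ with $c\in K$ has $\{c,z\}\in E$.*

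In a complete tournament, call a rival a *twin* if it covers $l$ weakly but not strictly. Deleting a twin $c$ does not change whether $l$ is strictly covered. Indeed, for another rival $z$ we have $\mu(z,c)=\mu(z,l)$ and $\mu(l,c)=n/2$. The inequality $\mu(z,c)\ge\mu(l,c)$ therefore holds, or holds strictly, exactly when $\mu(z,l)\ge\mu(l,z)$ does.

**Lemma 2.** *Let $(K,E)$ be a covering tree of a complete tournament. Some member of $K$ weakly covers $l$. If no member strictly covers $l$, then all members are twins.*

*Proof.* For each $\{c,z\}\in E$, draw an arrow $c\to z$ if $\mu(c,z)<\mu(l,z)$. Since $l$ gets at most $n/2$ against each member of $K$, such an arrow implies $\mu(z,c)>n/2\ge\mu(l,c)$. So no edge carries arrows in both directions, and following arrows in the tree always ends at a vertex with no outgoing arrow.

Such a vertex weakly covers $l$, and it does so strictly if it has an incoming arrow. If no member strictly covers $l$, there are therefore no arrows, and all members are twins. ∎

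**Proof of Theorem 1.** ($\Leftarrow$) Suppose that $l$ wins in some completion. Then $T_1$ is a covering tree of this completion, so its vertices are twins by Lemma 2. Delete them; $l$ still wins. Repeating the argument shows that the vertices of $T_j$ are twins in the remaining tournament. All inequalities of $T_j$ are then equalities in the completion, although one is already strict in $X$. This is a contradiction.

($\Rightarrow$) We use induction on $m$. For $m=1$, candidate $l$ is not a necessary loser, so there is nothing to prove. Call a completion *favourable* if $l$ wins all its open comparisons. Giving $l$ more wins cannot make it strictly covered, so only favourable completions matter.

Form a directed graph with an arc $(c,l)$ when $\mu_X(c,l)<n/2$, and an arc $(c,z)$ between rivals when $\mu_X(c,z)+\mu_X(z,l)<n$. Suppose that the first alternative of Lemma 1 holds. Complete $X$ favourably, letting each rival lose all open comparisons on the pair it picked. Then nobody weakly covers $l$, a contradiction. So the second alternative holds, and $X$ has a covering tree $T=(K,E)$.

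If $X$ has a strict covering tree, we are done. Assume it has none, so that all inequalities of $T$ are equalities. For $\{c,z\}\in E$ we also have $\mu_X(c,z)\le n/2$. Otherwise the component of $c$ in $T$ minus this edge would be a strict covering tree.

We may thus give every $c\in K$ the weight $n/2$ against $l$ and the weight $n-\mu_X(z,l)$ against every other rival $z$, with complementary weights in the opposite direction. This is consistent within $K$ and compatible with $X$. It extends any favourable completion of $X-K$ to a completion of $X$ in which all members of $K$ are twins. Hence $l$ is a necessary loser of $X-K$. Take $T_1=T$ and apply the induction hypothesis. ∎

## B Proofs for Section 5

**Proof of Theorem 3.** Let $s=\sigma_{\rm MM}(l)$. A candidate with score at least $n/2$ wins, so $s<n/2$.

*Upper bounds.* Choose $b$ with $\mu(b,l)=n-s$ and $c$ with $\sigma_{\rm MM}(c)>s$. Keep $s+1$ wins of $c$ against every other candidate, and raise the weight of $(b,l)$ to $n-s$. This is a support of size at most $n+1+(m-2)(s+1)$.

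If $m=3$ and $b=c$, its size is $n+1$. If $m=3$ and $b\ne c$, keep only $n-s$ on $(b,l)$ and $s+1$ on $(c,l)$. The tree consisting of the edge $\{b,c\}$ shows that these $n+1$ comparisons form a support.

If $\tau$ is finite and attained at $c$, then $\tau+1\le\sigma_{\rm MM}(c)\le\mu(c,l)=n-\tau$. Keep $n-\tau$ on $(c,l)$ and $\tau+1$ on every other pair $(c,z)$. This is a support of size $n+1+(m-3)(\tau+1)$. All these constructions take $O(m^2)$ operations.

*Lower bound.* Let $X$ be a support, with $t$, $b$ and $(K,E)$ as in Proposition 1.iii, and let $k=|K|$. Then $t\ge\mu(l,b)\ge s$. The tree requires weight $t+1$ on
$$k(m-1)-2(k-1)=k(m-3)+2$$
ordered pairs. The pair $(b,l)$ needs weight $n-t$, and it is one of these pairs exactly when $b\in K$. Therefore
$$|X|\ge n+1+\big(k(m-3)+\varepsilon\big)(t+1),$$
where $\varepsilon=0$ if $b\in K$ and $\varepsilon=1$ otherwise. This settles $m=3$.

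Let $m\ge4$. If $k\ge2$ or $\varepsilon=1$, the coefficient of $t+1$ is at least $m-2$, which gives the first term of the minimum. Otherwise $K=\{b\}$, so $\sigma_{\rm MM}(b)>t\ge\mu(l,b)$. Then $t\ge\tau$, which gives the second term. ∎

**Proof of Theorem 4.** A *pattern* is a sequence of trees $T_1,\dots,T_j$ on disjoint sets $K_1,\dots,K_j\subseteq R$, with one inequality of $T_j$ marked as strict. Its *members* are the vertices of the trees. It imposes the inequalities of Theorem 1, so the supports are exactly the $X\subseteq G$ that satisfy some pattern.

Call $(c,z)$ *required* if the pattern imposes $\mu_X(c,z)+\mu_X(z,l)\ge n$. Let $\nu(z)$ be the number of required pairs ending in $z$.

*Optimizing for one pattern.* The *column* of $z\in R$ consists of $\mu_X(z,l)$ and the weights $\mu_X(c,z)$ for $c\in R$. Columns are disjoint, and each inequality involves only one column.

If $\nu(z)\ge1$, raising $\mu_X(z,l)$ by one allows every required weight in the column to drop by one. So we may take $\mu_X(z,l)=\mu(z,l)$. If $\nu(z)=0$, we take the least permitted value. All other weights then get their least permitted values. This finds a smallest $X\subseteq G$ satisfying the pattern, or shows that there is none. It remains to give a polynomial list of patterns that contains an optimal one.

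*A counting inequality.* A rival that strictly covers $l$ in $G$ gives a one-member pattern and a support of size $n(m-2)+\lfloor n/2\rfloor+1$. Suppose that an SdMS $X$ is smaller. Choose a pattern satisfied by $X$, and truncate it at its first tree that is strict in $X$.

Put $\delta(z)=n-\mu_X(z,l)$. The column of $z$ has total weight at least $n+(\nu(z)-1)\delta(z)$. Hence
$$\sum_{z\in R}(\nu(z)-1)\,\delta(z)\le-n/2.\tag{3}$$
Call a vertex a *hub* of its tree if it is adjacent to all other vertices of that tree. A two-vertex tree has two hubs, and every other tree has at most one. Only hubs of $T_1$ have $\nu(z)=0$, and they have $\delta(z)\le n/2$.

*Claim: if at most three rivals have $\delta>0$, then $X$ satisfies a pattern with at most four members.* The vertices of $T_1,\dots,T_{j-1}$ have $\delta=n/2$. If $T_j$ has a vertex with $\delta=0$, root it there, and remove every other such vertex together with its descendants. Each newly required pair ends in a vertex with $\delta=0$, so its inequality holds. The root supplies a strict inequality. At most one member now has $\delta=0$, which proves the claim.

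*Case $|K_1|\ne2$.* By (3), $T_1$ has a hub $r$, and every $z\ne r$ with $\delta(z)>0$ has $\nu(z)=1$. If $|K_1|\ge3$, such a $z$ must be a leaf of $T_1$, and $|K_1|=3$. If $|K_1|=1$ and $j\ge2$, such a $z$ must be a hub of $T_2$. The claim applies in both situations. If $|K_1|=j=1$, the pattern has only one member.

*Case $|K_1|=2$.* If $j=1$, there are two members, so let $j\ge2$. Every $z\in R\setminus K_1$ has $\nu(z)\ge2$, and (3) gives $\sum_{z\in R\setminus K_1}\delta(z)\le n/2$. If one term equals $n/2$, the claim applies.

Otherwise $\mu_X(z,l)>n/2$ for all $z\in R\setminus K_1$, and so $j=2$. Any covering tree of $G-K_1$ can now serve as the second tree, with $\mu_X(c,l)>n/2$ marked for one of its vertices $c$. By the column calculation, the resulting optimal size is a constant plus the sum of $\mu(l,z)$ over the pairs $(c,z)$ required by the second tree. We identify a tree minimizing this sum.

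- A tree without a hub pays for every $z\in R\setminus K_1$ at least once. It is therefore no better than a one-vertex covering tree, which exists by Lemma 2.
- A tree with hub $r$ is a star. Its leaves must include every $z\in R\setminus(K_1\cup\{r\})$ with $\mu(r,z)<\mu(l,z)$. Suppose it has two further leaves $z,z'$, with $\mu(l,z)\le\mu(l,z')$. Removing $z$ leaves a covering tree. It adds only the required pair $(r,z)$ and drops at least $(z,z')$, so the sum does not increase.

Some optimal second tree is thus determined by $K_1$, its hub, and at most one further leaf.

It suffices to try these $O(m^4)$ patterns and the $O(m^5)$ patterns with at most four members. ∎

## C Proofs for Section 6

**Proof of Theorem 5.** By Theorem 2, some support has size at most $N+1\le nm$. A cheapest support $X$ therefore has $|X|\le\rho nm$. If $L_X>N/2$, then $R$ is a witness by (2). Otherwise every witness $K$ of size $k$ satisfies
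$$\rho nm\ge W_X(K)>\frac{kN}2-n\binom k2=\frac{nk(m-k)}2\ge\frac{nm}4\min\{k,m-k\}.$$
In both cases there is a witness with $\min\{k,m-k\}<4\rho$. We enumerate these sets, of which there are at most $2m^{4\rho}$.

Fix $K$. Only the comparisons in the three classes $K\times\{l\}$, $(R\setminus K)\times\{l\}$ and $K\times(R\setminus K)$ affect (1). If we keep $y_1,y_2,y_3$ comparisons from these classes, then (1) becomes
$$(k+1)y_1+ky_2+y_3\ge kN-n\binom k2+1.\tag{4}$$

Let $u_i$ be the number of comparisons of $G$ in class $i$, and let $f_i(y)$ be the price of its $y$ cheapest comparisons. On $\{0,\dots,u_i\}$, the function $f_i$ is the maximum of at most $m^2$ affine functions with integer coefficients, obtained by sorting the pairs by price.

We minimize $v_1+v_2+v_3$ subject to (4), $0\le y_i\le u_i$ and $v_i\ge f_i(y_i)$. This is an integer linear program with six variables and $O(m^2)$ constraints. Integer linear programs with a fixed number of variables are solvable in polynomial time [14]. ∎

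**Proof of Theorem 6.** We reduce from Clique: does a graph $H$ on a set $V$ of $h$ vertices have a clique of size $\kappa$? This problem is NP-hard [11] and W[1]-hard in $\kappa$ [9]. Under the Exponential Time Hypothesis, it has no $f(\kappa)h^{o(\kappa)}$ algorithm [4]. By adding a universal vertex and isolated vertices if necessary, we may assume that $\kappa$ is even and $2\le\kappa<h$. Put
$$m=2\kappa h^2+\kappa-2,\qquad\lambda=(\kappa+1)h^2-2,\qquad\rho=2\kappa+4,$$
$$\varphi(r)=\frac{(r+2)(m-1-r)}2+1,\qquad B=\varphi(\kappa).$$
Direct calculation gives
$$B=\frac m2-1+\kappa\lambda,\qquad\lambda-\frac m2=h^2-\frac\kappa2-1\ge\frac{h^2}2,\qquad\varphi(r+1)-\varphi(r)=\frac m2-r-2.\tag{5}$$

*Construction.* The candidates are $l$, the set $V$, and a set $P$ of $m-1-h$ further candidates. The partial unweighted tournament $G_0$ has exactly the following arcs.

- Candidate $l$ loses to $m/2-1$ members of $P$ and beats everybody else.
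- Every pair of nonadjacent vertices of $H$ is oriented arbitrarily.
- Every $v\in V$ loses to as many members of $P$ as are needed to give it exactly $\lambda$ defeats against rivals.

This is possible because $|P|\ge\lambda\ge\max\{h,m/2\}$. Let $G$ be any completion of $G_0$. Arcs of $G_0$ have price 1, and all other ordered pairs have price $\rho$.

Write $K=R\setminus Z$, with $r=|Z|$ and $k=m-1-r$. Every $X\subseteq G$ has $N-L_X\ge m/2$. So, by (1), a witness $K$ satisfies
$$W_X(K)\ge\frac{k(m+1-k)}2+1=\varphi(r).\tag{6}$$
If $X$ contains all defeats of $l$, then (6) is also sufficient.

In $G_0$, no member of $P$ loses to a rival. Counting the arcs entering $Z\cup\{l\}$ gives
$$W_{G_0}(K)\le\frac m2-1+r\lambda=B+(r-\kappa)\lambda.\tag{7}$$
The inequality is strict if $Z$ meets $P$. If $Z\subseteq V$, the shortfall is the number of nonadjacent pairs in $Z$. Equality thus holds exactly when $Z$ is a clique of $H$.

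*The instances are valid.* Taking $Z=V$ and using (5), we obtain
$$W_{G_0}(P)\ge B+(h-\kappa)\lambda-\frac{h^2}2\ge B+(h-\kappa)\frac m2\ge\varphi(h).$$
So $l$ is a necessary loser of $G_0$, and hence loses in $G$.

*A clique gives a support.* Let $Z$ be a clique of size $\kappa$. The $B$ arcs of $G_0$ leaving $K=R\setminus Z$ include all defeats of $l$ and satisfy (6). They form a support of size and price $B$, in both $G_0$ and $G$.

*A support gives a clique.* Let $X\subseteq G$ be a support with $p(X)\le B$ and witness $K$. Then (6) gives $\varphi(r)\le\varphi(\kappa)$. The function $\varphi$ is strictly concave and $\varphi(r)=\varphi(m-3-r)$. Hence $k\le\kappa+2$ or $r\le\kappa$.

Suppose that $k\le\kappa+2$. Each rival has at most $h+1$ wins in $G_0$. By (6), the number of arcs of price $\rho$ in $X$ is at least
$$k\Big(\frac{m-\kappa-1}2-h-1\Big)\ge\frac m4,$$
where we used $m\ge4h^2\ge2\kappa+4h+6$. Then $p(X)\ge(\kappa+2)m/2>B$, a contradiction.

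Suppose that $r=\kappa-j$ with $j\ge1$. By (5) and (6), at least $B-jm/2$ arcs of $X$ leave $K$. By (7), at most $B-j\lambda$ of them have price 1, so at least $jh^2/2$ have price $\rho$. Therefore
$$p(X)\ge B-\frac{jm}2+(\rho-1)\frac{jh^2}2=B+\frac{j(3h^2-\kappa+2)}2>B,$$
again a contradiction.

Thus $r=\kappa$, and $B\le W_X(K)\le p(X)\le B$. All $B$ arcs of $X$ leaving $K$ have price 1, so equality holds in (7). Hence $Z$ is a clique of size $\kappa$.

This proves NP-hardness in setting ii. A support in $G_0$ is a support in $G$ whose price equals its size, so setting i follows too. The parameterized statements follow from $\rho=2\kappa+4$ and $m=O(h^3)$. ∎

**Proof of Theorem 7.** *Top cycle.* Let $K$ satisfy Proposition 1.i in $G$, and let $k=|K|$. Its members have at least $m-k$ wins, and all other candidates have at most $m-k-1$. So $k$ determines $K$. We test the at most $m-1$ possible sets and keep the arcs leaving the cheapest valid one.

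*Uncovered set.* For $n=1$, every covering tree is strict and all its vertices beat $l$. Each of its vertices is therefore a covering tree on its own. By Theorem 1, $X$ is a support exactly when, for some rival $c$, it contains $(c,l)$ and, for each other rival $z$, one of $(z,l)$ and $(c,z)$. We try every $c$ and choose the cheaper available arc for each $z$.

*Maximin.* Fix a rival $b$ and an integer $t$ with $n-\mu(b,l)\le t<n/2$. For $c\in R$ and $z\ne c$, define
$$w(c,z)=\begin{cases}0&\text{if }(c,z)=(b,l),\\(t+1)\,p(c,z)&\text{if }(c,z)\ne(b,l)\text{ and }\mu(c,z)\ge t+1,\\\infty&\text{otherwise.}\end{cases}$$
Set $D_0=w$, and $D_j(u,l)=w(u,l)$ for all $j$. For distinct rivals $u,c$, set
$$D_{j+1}(u,c)=\min\Big\{w(u,c),\ \sum_{z\in\mathcal C\setminus\{u,c\}}D_j(c,z)\Big\}.$$
Finally, put
$$F(b,t)=(n-t)\,p(b,l)+\min_{r\in R}\sum_{z\ne r}D_m(r,z).$$
These values have polynomial bit length and can be computed in polynomial time.

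We first show that a finite $F(b,t)$ yields a support of price at most $F(b,t)$. To each finite $D_j(u,c)$ we attach a set $Q$ of pairs, of total $w$-weight at most $D_j(u,c)$, with the following property:

> In every complete tournament $(\mathcal C,\mu')$ in which all rivals have maximin score at most $t$ and $\mu'$ exceeds $t$ on $Q$, we have $\mu'(u,c)>t$.

If $D_j(u,c)=w(u,c)$, take $Q=\{(u,c)\}$. Otherwise take the union of the sets attached to the summands. Its weight is at most their sum, since $w\ge0$. By induction, $c$ gets more than $t$ against every opponent other than $u$. As its score is at most $t$, we have $\mu'(c,u)\le t$, and so $\mu'(u,c)\ge n-t>t$.

For a minimizing $r$, take the union of the sets attached to the values $D_m(r,z)$. Keep $n-t$ comparisons on $(b,l)$ and $t+1$ on every other pair of this union. The result is contained in $G$ and has price at most $F(b,t)$. In each of its completions, $l$ has score at most $t$. If $l$ won, all rivals would have score at most $t$. The property would then give $r$ a score above $t$, a contradiction. So we have a support.

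Conversely, let $X$ be a cheapest support, with $t$, $b$ and a tree $T$ as in Proposition 1.iii. Let $Q_T$ be the set of pairs on which $T$ requires weight $t+1$. Then
$$p(X)\ge(n-t)\,p(b,l)+\sum_{(c,z)\in Q_T}w(c,z).\tag{8}$$
For fixed $b$ and $T$, the permitted integers $t$ for which the right side is finite form an interval, on which it is affine in $t$. We may move $t$ to an endpoint without increasing the right side. The endpoints belong to
$$\Theta_b=\{n-\mu(b,l),\ \lfloor(n-1)/2\rfloor\}\cup\{\mu(c,z)-1:c\ne z\}.$$

Root $T$ at any vertex $r$. Let $c$ have parent $u$, and let $j$ exceed the height of the subtree at $c$. Then $D_j(u,c)$ is at most the $w$-weight of the pairs of $Q_T$ whose first entry lies in that subtree. This follows by induction on the height: in the recurrence, use the induction hypothesis for the children of $c$, and $D_{j-1}\le w$ for all other terms.

The same estimate at $r$ shows that $F(b,t)$ is at most the right side of (8). Minimizing $F(b,t)$ over all $b$ and all permitted $t\in\Theta_b$ therefore finds a cheapest support. There are $O(m^3)$ such pairs $(b,t)$. ∎

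**Proof of Theorem 8.** We reduce from Vertex Cover, which is NP-hard [11]. Let $H$ be a graph on a set $V$ of $h$ vertices, and let $\kappa\le h$. Take $n=3$ and $\mathcal C=\{l,r\}\cup V$.

- Set $\mu(r,l)=2$, with price 0.
- Set $\mu(v,l)=3$, with price 1, for every $v\in V$.
- Split every nonadjacent pair of $V$ 2–1 in either direction, with price 0 both ways.

Complete the tournament arbitrarily, and give all remaining ordered pairs price $3h+1$. Since $r$ strictly covers $l$, candidate $l$ loses. We show that a support of price at most $2h+\kappa$ exists if and only if $H$ has a vertex cover of size at most $\kappa$.

Let $U$ be a vertex cover and $I=V\setminus U$. Keep all comparisons of price 0. On $(v,l)$, keep three comparisons for $v\in U$ and two for $v\in I$. The price is $2h+|U|$.

In any completion, $l$ gets 0 against each member of $U$ and at most 1 against each member of $I\cup\{r\}$. If $r$ gets at least 1 against every member of $I$, it strictly covers $l$. Otherwise some $v\in I$ beats $r$ 3–0. As $I$ is independent, $v$ gets at least 1 against every other member of $I$, so it strictly covers $l$. We therefore have a support.

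Conversely, let $X$ be a support of price at most $2h+\kappa\le3h$. It contains no comparison on an edge of $H$ or between $r$ and $V$. Let $v\in V$ have $\mu_X(v,l)\le2$. Consider the completions in which $l$ wins all its open comparisons, $v$ beats $r$ 3–0, and $r$ beats every other member of $V$ 3–0.

In these completions, $l$ gets at least 1 against both $r$ and $v$. So neither $r$ nor any member of $V\setminus\{v\}$ covers $l$, and $v$ must cover $l$ in all of them. This forces $\mu_X(v,l)=2$. It also forces $\mu_X(u,l)=3$ for every neighbour $u$ of $v$, since $u$ may beat $v$ 3–0.

Hence $U=\{v\in V:\mu_X(v,l)=3\}$ is a vertex cover, and $2h+|U|\le p(X)\le2h+\kappa$. ∎
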